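\documentclass[aps,pre,amssymb,amsmath,nofootinbib]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\Tr{\mathrm{Tr}\,}
\def\re{\mathrm{Re}\,}
\def\im{\mathrm{Im}\,}
\def\PP{\mathbb{P}}
\def\PC{\mathbb{P}_{\rm c}}
\def\EE{\mathbb{E}}
\def\HH{\mathbb{H}}
\def\GG{\mathcal{G}}
\def\eps{\epsilon}

\begin{document}

\title{Universality of transport distributions and of their large deviations in chaotic cavities: Wigner Hamiltonians with smooth entries}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The distributions of conductance and shot noise in a chaotic cavity are usually computed from the postulate that the scattering matrix $S$ belongs to a circular ensemble. We derive this postulate, rare events included, from a non-Gaussian Hamiltonian. The cavity is an $M\times M$ real symmetric or complex Hermitian Wigner matrix, ideally coupled to $n$ arbitrary deterministic channels at a bulk energy. The entries have a density $e^{-U}$, with $U''$ bounded, that satisfies a logarithmic Sobolev inequality. Only their mean and variance are matched to the Gaussian ones. In the whole range $1\ll n\ll M$, we prove that $S$ has the same large deviations at speed $n^2$, in the normalized trace distance, as the circular ensemble. The rate functions of Vivo, Majumdar and Bohigas and their phase transitions are therefore universal within this class. For $n\le M^\gamma$, with a small explicit $\gamma>0$, we prove much more: modulo a global phase, the density of $S$ with respect to the circular ensemble tends to $1$ uniformly. The Jacobi law of the transmission eigenvalues then holds with a vanishing relative error, arbitrarily far into the tails. The proofs use a flow on Hamiltonians that rotates $S$ and almost preserves the Wigner measure.
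\end{abstract}

\maketitle

\section{Introduction}

A chaotic cavity attached to two leads, each carrying $N$ open channels, is described at a given energy by a unitary scattering matrix of size $n=2N$,
\begin{equation}
S=\begin{pmatrix} r&t'\\ t&r'\end{pmatrix}.
\end{equation}
The eigenvalues $T_1,\dots,T_N$ of $tt^\dagger$ determine the conductance $G=\sum_iT_i$, the shot noise $P=\sum_iT_i(1-T_i)$, and every other linear statistic $A=\sum_ia(T_i)$ \cite{Beenakker,FS}.

The standard theory assumes that $S$ is distributed according to the circular orthogonal ($\beta=1$) or unitary ($\beta=2$) ensemble. The transmission eigenvalues then have the Jacobi density
\begin{equation}\label{jacobi}
\mathcal{P}_{\rm c}(T_1,\dots,T_N)=A_N\prod_{j<k}|T_j-T_k|^\beta\prod_{i=1}^NT_i^{\beta/2-1}
\end{equation}
on $[0,1]^N$, where $A_N$ is a normalization constant. Starting from \eqref{jacobi}, Vivo, Majumdar and Bohigas (VMB) \cite{VMB} computed the probability of a macroscopic fluctuation $A\simeq Nx$. It decays like $\exp[-\frac\beta2N^2\Psi_A(x)]$. For conductance and shot noise, the rate function is exactly quadratic in a central window, which ends at two third order phase transitions. Exact formulas for finite $N$ \cite{OK,KSS} and joint rate functions \cite{CFV} have been derived from the same density.

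All these results concern the circular ensemble. A cavity, however, is given by a Hamiltonian $H$ with a large number $M$ of levels. The two descriptions agree exactly when $H$ has the Lorentzian distribution \cite{Brouwer}. They agree as $M\to\infty$ with $n$ fixed for the Gaussian ensembles \cite{LW,Brouwer} and for unitarily invariant ones \cite{FKN}. For a single channel the agreement is very general \cite{AW}. For Wigner matrices, whose entries are independent but not Gaussian, Erd\H{o}s, Kr\"uger and Nemish \cite{EKN} found the limiting density of the $T_i$ at a fixed ratio $N/M$, with random couplings. They recovered the density predicted by \eqref{jacobi} when this ratio is then sent to zero.

These results on Wigner matrices describe typical samples. They do not say whether an event of probability $e^{-cN^2}$ is still governed by \eqref{jacobi}. There is reason for doubt, since the large deviations of the spectral measure and of the top eigenvalue of a Wigner matrix depend on the law of its entries \cite{BC,AGH}. Moreover, $S$ is a function of the resolvent on the real axis, so it involves eigenvalues and eigenvectors at all scales.

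In this paper we answer the question for Wigner matrices with smooth entries, in the sense of assumption (A) below. The large deviations of $S$ at speed $n^2$ are universal as soon as $n\to\infty$ and $n/M\to0$. When $n$ is at most a small power of $M$, the density \eqref{jacobi} itself is universal, with a relative error that is uniform on $[0,1]^N$. We know of no earlier result of either kind for non-Gaussian Wigner matrices.

Section \ref{sec:results} defines the model and states the results. Section \ref{sec:method} explains the method. Section \ref{sec:complex} contains the estimates at complex energy that the proofs require. The large deviations are obtained in Section \ref{sec:ld} and the full distribution in Section \ref{sec:sharp}. Section \ref{sec:concl} lists some open problems, and one lemma is proved in the Appendix.

\section{Summary of results}\label{sec:results}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms.

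\medskip
\noindent{\bf The model:} Let $\HH$ be the real vector space of $M\times M$ real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices, with scalar product $\Tr XY$. In terms of the matrix units $E_{jk}$, its standard orthonormal basis $\{e_\alpha\}$ consists of $E_{jj}$, $(E_{jk}+E_{kj})/\sqrt2$ and, for $\beta=2$, $i(E_{jk}-E_{kj})/\sqrt2$, where $j<k$. The Hamiltonian is
\begin{equation}
H=\sqrt{\frac{2}{\beta M}}\sum_\alpha\xi_\alpha e_\alpha ,
\end{equation}
and we make the following assumption throughout.
\begin{itemize}
\item[(A)] The $\xi_\alpha$ are independent, with mean $0$, variance $1$ and a common density $e^{-U}$ that does not depend on $M$. Here $U\in C^2(\mathbb{R})$, $\sup|U''|<\infty$, and $e^{-U}$ satisfies a logarithmic Sobolev inequality.
\end{itemize}
The last condition holds when $U$ is the sum of a uniformly convex function and a bounded one \cite{AGZ}. For example, any standardized finite mixture of Gaussians of equal width is allowed. No condition is placed on the values of the third and fourth moments.

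The channels are the columns of a deterministic $M\times n$ matrix $W$ with $W^\dagger W=1$, real if $\beta=1$. They may, for instance, be $n$ sites of the cavity. Fix an energy $E\in(-2,2)$ and put
\begin{equation}
\nu=\sqrt{1-E^2/4},\qquad m_0=-E/2+i\nu .
\end{equation}
Thus $|m_0|=1$, and $m_0=m_{\rm sc}(E+i0)$ is the boundary value of the Stieltjes transform of the semicircle law. The scattering matrix for ideal coupling is
\begin{equation}\label{defS}
S=1-2i\nu\,W^\dagger\left(E-H+m_0WW^\dagger\right)^{-1}W .
\end{equation}
At $E=0$ this is the Mahaux--Weidenm\"uller formula \cite{Beenakker}.

Almost surely, $S$ belongs to the space $\mathcal{S}$ of unitary $n\times n$ matrices, symmetric if $\beta=1$. Let $\PC$ be the circular ensemble on $\mathcal{S}$. We use the distance $d(S,S')=n^{-1}\|S-S'\|_1$ and write $B^\delta$ for the closed $\delta$-neighborhood of a set $B$. A set or a function on $\mathcal{S}$ is \emph{phase invariant} if it is unchanged by $S\mapsto e^{i\omega}S$ for all real $\omega$. Every function of the transmission eigenvalues is phase invariant, and so are the conductances between any number of terminals. Finally, set
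\begin{equation}
\theta=n/M,\qquad \gamma=10^{-4}.
\end{equation}
We have not tried to optimize $\gamma$.

\medskip
\noindent{\bf Large deviations for $n\ll M$:} The first result compares the two laws on arbitrary sets.

\begin{theorem}\label{th1}
Assume (A) and $|E|<2$. There is $\theta_0>0$, depending only on $U$ and $E$, such that for $1\le n\le\theta_0M$, for every $W$ and for every Borel set $B\subset\mathcal{S}$,
\begin{align}
\PP(S\in B)&\le e^{n^2\theta^\gamma}\,\PC(B^\delta)+e^{-n^2\theta^{-\gamma}},\label{th1a}\\
\PC(B)&\le e^{n^2\theta^\gamma}\,\PP(S\in B^\delta)+e^{-n^2\theta^{-\gamma}},\label{th1b}
\end{align}
where $\delta=\theta^\gamma+2\pi/n$. If $B$ is phase invariant, one may take $\delta=\theta^\gamma$.
\end{theorem}

\begin{corollary}\label{cor1}
Assume (A) and $|E|<2$. Let $n=2N\to\infty$ and $N/M\to0$. Then $\varrho_N=N^{-1}\sum_i\delta_{T_i}$ satisfies the large deviation principle, in the weak topology, with speed $\beta N^2/2$ and rate function
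\begin{equation}\label{rate}
\mathcal{I}[\varrho]=-\int_0^1\!\!\int_0^1\log|T-T'|\,\varrho(dT)\varrho(dT')-2\log2 .
\end{equation}
For every continuous $a$, the variable $A/N$ satisfies it with the same speed and with rate function $\Psi_A(x)=\inf\{\mathcal{I}[\varrho]:\int a\,d\varrho=x\}$.
\end{corollary}

This variational problem was solved for conductance and shot noise in \cite{VMB}. The answer is
\begin{equation}\label{PsiG}
\Psi_G(x)=\begin{cases}
\frac12-\log(4x)&0\le x\le\frac14,\\[2pt]
8\left(x-\frac12\right)^2&\frac14\le x\le\frac34,\\[2pt]
\frac12-\log[4(1-x)]&\frac34\le x\le1,
\end{cases}
\qquad\qquad \Psi_P(x)=\tfrac12\Psi_G(4x).
\end{equation}
By Corollary \ref{cor1}, the Gaussian windows and the transitions at $G=N/4,\,3N/4$ and $P=N/16,\,3N/16$ are the same for all admissible $U$, $E$ and $W$.

\medskip
\noindent{\bf Full distribution for $n\le M^\gamma$:} In this range we can remove the exponential prefactor, the neighborhoods and the additive error.

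\begin{theorem}\label{th2}
Assume (A) and $|E|<2$. There is $M_0$, depending only on $U$ and $E$, such that for $M\ge M_0$ and $1\le n\le M^\gamma$, for every $W$ and for every phase invariant Borel set $B\subset\mathcal{S}$,
\begin{equation}
\left|\PP(S\in B)-\PC(B)\right|\le M^{-\gamma}\,\PC(B).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor2}
Under the hypotheses of Theorem \ref{th2}, with $n=2N$, the unordered transmission eigenvalues have a joint density $\mathcal{P}$, and
\begin{equation}
\left|\frac{\mathcal{P}(T_1,\dots,T_N)}{\mathcal{P}_{\rm c}(T_1,\dots,T_N)}-1\right|\le M^{-\gamma}
\end{equation}
almost everywhere on $[0,1]^N$. The same relative bound holds for the density of $G$ on $(0,N)$, for that of $P$ on $(0,N/4)$, and for any other statistic that has a density under \eqref{jacobi}.
\end{corollary}

The bound covers fixed as well as growing $N$. It applies in the Gaussian region, in the critical regions around the transitions, and in the power law tails at the ends of the support.

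\section{Summary of the method}\label{sec:method}

The group $U(n)$ acts isometrically on $\mathcal{S}$, on the right, by
\begin{equation}
S\cdot u=Su\quad(\beta=2),\qquad S\cdot u=u^TSu\quad(\beta=1).
\end{equation}
If $u$ is Haar distributed, then $S\cdot u$ has law $\PC$ for every fixed $S$. It therefore suffices to show that $S$ and $S\cdot u$ have almost the same law. Invariance of this kind is exact for the Lorentzian ensemble, and was used in \cite{Brouwer,BFB}. For Wigner matrices, we shall construct a flow on $\HH$ that turns $S$ into $S\cdot u$ at a very small cost in probability. The flow acts mainly on the levels within a distance $\eta$ of $E$, where $\theta\ll\eta\ll1$. Its cost involves only the resolvent at $E+i\eta$, which is strongly concentrated even though $S$ is not.

Constants $C,c>0$ depend only on $U$ and $E$ and may change from line to line. We always take $\theta$ small enough, so that $M\ge1/\theta$ is large, and we put
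\begin{equation}
\eps=\theta^{1/100}\ge M^{-1/100}.
\end{equation}
If $f$ is $L$-Lipschitz on $(\HH,\|\cdot\|_2)$, the logarithmic Sobolev inequality gives \cite{AGZ}
\begin{equation}\label{conc}
\PP(|f-\EE f|>x)\le Ce^{-cMx^2/L^2},\qquad \mathrm{var}(f)\le CL^2/M .
\end{equation}
The first bound also holds with a median in place of the mean.

The density of $H$ is proportional to $e^{-\mathcal{U}(H)}$, where $\mathcal{U}(H)=\sum_\alpha U(\xi_\alpha)$. The Hessian of $\mathcal{U}$ is bounded by $CM$, and its gradient is
\begin{equation}\label{grad}
\nabla\mathcal{U}=\frac{\beta M}{2}(E+Q),\qquad Q=H-E+\Xi,\qquad
\Xi=\sqrt{\frac2{\beta M}}\sum_\alpha\left(U'(\xi_\alpha)-\xi_\alpha\right)e_\alpha .
\end{equation}
The matrix $\Xi$ vanishes in the Gaussian case. In general its norm is of order one, but it is small between states whose energies are close to $E$. To make this precise, let $k\ge n$ and call a complex matrix $\Gamma$ with $M$ rows \emph{$k$-localized} if
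\begin{equation}\label{loc}
\|\Gamma\|\le C,\qquad\|\Gamma\|_2^2\le Ck,\qquad\|(H-E)\Gamma\|_2^2\le C\eps^{12}k .
\end{equation}

\begin{lemma}\label{flat}
There is an event $\Omega$, with $\PP(\Omega^c)\le Ce^{-cn^2\theta^{-1/2}}$, on which
\begin{equation}
|\Tr Q\,\Gamma_1\Gamma_2^\dagger|\le C'\eps k
\end{equation}
for all $k\ge n$ and all $k$-localized $\Gamma_1,\Gamma_2$ of the same size. The constant $C'$ depends on the one in \eqref{loc}.
\end{lemma}

This is a form of eigenstate thermalization. For deterministic observables, that property was established in \cite{CES}. Here the observable is a function of $H$ itself, and the exceptional probability must be far below $e^{-n^2}$. The proof is in the Appendix.

The cost of moving along a vector field $V:\HH\to\HH$ is measured by its divergence with respect to the Wigner measure,
\begin{equation}
D(V)=\mathrm{div}\,V-\Tr(V\,\nabla\mathcal{U}).
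\end{equation}
For a scalar function $f$ we have $D(fV)=fD(V)+\partial_Vf$. The next lemma is a stopped version of the usual estimate for quasi-invariant flows \cite{Cruzeiro}.

\begin{lemma}\label{flow}
Let $V$ be a smooth bounded vector field with flow $H\mapsto H_t$. Suppose that $\EE D(V)^2\le M^C$, and that $|D(V)|\le\kappa$ on a Borel set $\Omega'$, where $\kappa\ge1/M$. Then there is an event $\mathcal{A}$ such that:
\begin{itemize}
\item[(i)] $\PP(\mathcal{A}^c)\le M^{C'}e^{3\kappa}\,\PP(H\notin\Omega')^{1/2}$;
\item[(ii)] on $\mathcal{A}$, the set of $t\in[0,1]$ with $H_t\notin\Omega'$ has measure at most $M^{-3}$;
\item[(iii)] $\EE[1_{\mathcal{A}}\,h(H_1)]\le e^{2\kappa}\,\EE h(H)$ for every measurable $h\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $D=D(V)$ and $L_t=\int_0^tD(H_s)\,ds$. Liouville's formula for the Jacobian gives
\begin{equation}\label{liouville}
\EE\left[h(H_t)e^{L_t}\right]=\EE h(H).
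\end{equation}
Let $\tau$ be the minimum of $1$ and the first time at which $|L_t|=3\kappa$. Define
\[
\Theta=\int_0^\tau\left(1+|D(H_t)|\right)1_{\{H_t\notin\Omega'\}}\,dt .
\]
For $t<\tau$ we have $1\le e^{3\kappa}e^{L_t}$. Hence \eqref{liouville} and the Cauchy--Schwarz inequality yield
\[
\EE\Theta\le e^{3\kappa}\,\EE\left[(1+|D|)1_{\{H\notin\Omega'\}}\right]\le M^Ce^{3\kappa}\,\PP(H\notin\Omega')^{1/2}.
\]
Take $\mathcal{A}=\{\Theta\le M^{-3}\}$. Markov's inequality gives (i). On $\mathcal{A}$ we have $|L_t|\le\kappa+M^{-3}\le2\kappa$ for $t\le\tau$, and so $\tau=1$. This gives (ii), and (iii) follows from \eqref{liouville}.
\end{proof}

\section{The scattering matrix at complex energy}\label{sec:complex}

\subsection{Exact identities}

For $\im z>0$, and for $z=E$ when the inverse exists, let
\begin{equation}
\GG(z)=(H-z-m_0WW^\dagger)^{-1},\qquad S(z)=1+2i\nu\,W^\dagger\GG(z)W .
\end{equation}
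Then $S=S(E)$. We abbreviate $\GG_\eta=\GG(E+i\eta)$, $S_\eta=S(E+i\eta)$ and, for $\eta>0$, $m_\eta=M^{-1}\Tr\GG_\eta$. The resolvent identity reads
\[
\GG(z)-\GG(w)=(z-w)\GG(z)\GG(w),\qquad
\GG(w)-\GG(z)^\dagger=\GG(z)^\dagger\left(w-\bar z+2i\nu WW^\dagger\right)\GG(w).
\]
The second formula also holds with its two outer factors interchanged. Multiplying by $W^\dagger$ on the left and $W$ on the right, we get
\begin{align}
2i\nu(z-w)\,W^\dagger\GG(z)\GG(w)W&=S(z)-S(w),\label{I1}\\
-2i\nu(w-\bar z)\,W^\dagger\GG(z)^\dagger\GG(w)W&=1-S(z)^\dagger S(w),\label{I2}\\
-2i\nu(w-\bar z)\,W^\dagger\GG(w)\GG(z)^\dagger W&=1-S(w)S(z)^\dagger.\label{I3}
\end{align}
The case $w=z$ of these formulas gives, for every $H$ and every $\eta>0$,
\begin{equation}\label{apriori}
\|S_\eta\|\le1,\qquad\|\GG_\eta\|\le\frac1\eta,\qquad
\|\GG_\eta W\|^2,\ \|\GG_\eta^\dagger W\|^2\le\frac1{4\nu\eta},\qquad
\|\GG_\eta\|_2^2\le\frac{M\,\im m_\eta}{\eta}.
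\end{equation}
In particular $\|W^\dagger\GG_\eta W\|\le1/\nu$.

Now let $\theta\le\eta\le\eps^{12}$. From $(H-E)\GG_\eta=1+i\eta\GG_\eta+m_0WW^\dagger\GG_\eta$ we obtain
\[
\|(H-E)\GG_\eta W\|\le C,\qquad\|(H-E)\GG_\eta\|_2\le2\sqrt M+C\sqrt{n/\eta}\le C\sqrt M .
\]
The same bounds hold for $\GG_\eta^\dagger$. They supply the localized matrices that we need.
\begin{itemize}
\item[(L1)] $\sqrt\eta\,\GG_\eta W$ and $\sqrt\eta\,\GG_\eta^\dagger W$ are $n$-localized.
\item[(L2)] If $\|\GG_\eta\|_2^2\le CM/\eta$, then $\eta\GG_\eta$ and $\eta\GG_\eta^\dagger$ are $M\eta$-localized.
\end{itemize}
Multiplication on the right by a matrix of bounded norm preserves localization.

Let $\Pi$ be the real linear projection of complex matrices onto $\HH$, defined by $\Tr(Y\,\Pi F)=\re\Tr(YF)$ for all $Y\in\HH$. If $F$ is Hermitian, then $\Pi F=F$ for $\beta=2$ and $\Pi F=(F+F^T)/2$ for $\beta=1$.

Consider $F=R_1ZR_2$, where $Z$ is a constant matrix and each $R_j$ is some $\GG_\eta$ or $\GG_\eta^\dagger$ with $\eta>0$. Then
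\begin{equation}\label{dF}
\partial_YF=-R_1YF-FYR_2 .
\end{equation}
For any two matrices, $\sum_\alpha\Tr(e_\alpha Re_\alpha F)=\frac\beta2\Tr R\,\Tr F+(1-\frac\beta2)\Tr R^TF$. Also $R_j^T=R_j$ when $\beta=1$. Together with \eqref{grad}, this gives
\begin{equation}\label{div}
D(\Pi F)=-\frac{\beta M}2\,\re\!\left[\left(\frac{\Tr R_1+\Tr R_2}{M}+E\right)\Tr F+\Tr QF\right]
-\Big(1-\frac\beta2\Big)\re\Tr(R_1+R_2)F .
\end{equation}
If both values of $\eta$ are at least $1/M$ and $\|Z\|\le C$, then $|D(\Pi F)|\le M^C(1+\|H\|_2)$. The moment hypothesis of Lemma \ref{flow} will therefore hold in both of its applications.

\subsection{Large $\eta$: concentration of measure}

We use the scales $\eta=\ell\theta$, where $\ell$ is a power of $2$. Let $\eta_*$ be the one that lies in $(\eps^{12}/2,\eps^{12}]$. We claim that, outside an event of probability $Ce^{-cn^2\theta^{-1/2}}$,
\begin{equation}\label{top}
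|m_{\eta_*}-m_0|\le C\eps,\qquad\|S_{\eta_*}\|_1\le C\eps n .
\end{equation}

Put $z=E+i\eta_*$, $R=(H-z)^{-1}$ and $K=W^\dagger RW$. We use the isotropic semicircle law \cite{KY}. For any fixed $b,b'>0$ and large $M$, it states that
\[
|v^\dagger Rw-m_{\rm sc}(z)\,v^\dagger w|\le M^b(M\eta_*)^{-1/2}
\]
with probability at least $1-M^{-b'}$, uniformly in deterministic unit vectors $v,w$. Since $\eta_*\ge M^{-1/8}$, it follows that $\|\EE R-m_{\rm sc}(z)\|\le M^{-1/4}$. Hence $\|\EE R-m_0\|\le C\eps$.

The map $H\mapsto R$ is $\eta_*^{-2}$-Lipschitz for $\|\cdot\|_2$. The variance bound in \eqref{conc}, applied to each entry of $K$, gives
\[
\EE\|K-\EE K\|_2^2\le\frac{Cn^2}{M\eta_*^4}\le C\eps^{52}n .
\]
Now apply the tail bound in \eqref{conc} to $\|K-m_0\|_2$ and to $M^{-1}\Tr R$. Outside an event of probability $Ce^{-cMn\eps^{50}}=Ce^{-cn^2\theta^{-1/2}}$, we get
\[
\|K-m_0\|_2\le C\eps\sqrt n,\qquad|M^{-1}\Tr R-m_0|\le C\eps .
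\]
The difference $\GG(z)-R$ has rank at most $n$ and norm at most $2/\eta_*$. Its normalized trace is thus at most $2\theta/\eta_*\le\eps$, which proves the first bound in \eqref{top}. The resolvent identity also gives
\[
S(z)=\bar m_0\left(1+m_0W^\dagger\GG(z)W\right)(m_0-K).
\]
The first factor is bounded and $\|\cdot\|_1\le\sqrt n\,\|\cdot\|_2$, so the second bound follows.

\subsection{Smaller $\eta$: from $2\eta$ to $\eta$}

Direct concentration is too weak near $\eta=\theta$. We descend one scale at a time, as in the proofs of local laws \cite{ESY}. At each scale we use a change of variables of the type that produces loop equations \cite{Johansson,BMP}.

\begin{lemma}\label{step}
There is a constant $\ell_0$ with the following property. Let $\eta=\ell\theta\le\eta_*/2$ with $\ell\ge\ell_0$, and let $\mathcal{E}=\Omega\cap\{|m_{2\eta}-m_0|\le\nu/2\}$. On $\mathcal{E}$, except for an event of probability at most $\exp(-\frac12n^2\ell^{1/4})$,
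\begin{equation}\label{increments}
|m_\eta-m_{2\eta}|\le C(\ell^{-3/4}+\eps),\qquad\|S_\eta-S_{2\eta}\|_1\le Cn(\ell^{-3/8}+\eps).
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda=m_\eta+m_{2\eta}+E$. On $\mathcal{E}$ we have $|\lambda|\ge\im m_{2\eta}\ge\nu/2$. Since $\GG_\eta=\GG_{2\eta}(1-i\eta\GG_\eta)$, the bounds \eqref{apriori} also give $\|\GG_\eta\|_2^2\le4\|\GG_{2\eta}\|_2^2\le CM/\eta$ there.

Let $F=\eta^2\GG_\eta Z\GG_{2\eta}$, so that $\Tr F=i\eta\Tr Z(\GG_\eta-\GG_{2\eta})$. We make two choices of $Z$, each with its own parameters $k$ and $\sigma$:
\begin{align*}
&\text{(a)}\quad Z=WBW^\dagger,\ \|B\|\le1,&&k=n,&&\sigma=\ell^{-3/8},&&\Tr F=\frac\eta{2\nu}\Tr B(S_\eta-S_{2\eta});\\
&\text{(b)}\quad Z=\zeta\eta,\ \zeta\in\{\pm1,\pm i\},&&k=M\eta,&&\sigma=\ell^{-3/4},&&\Tr F=i\zeta\eta k\,(m_\eta-m_{2\eta}).
\end{align*}
In both cases $\|F\|\le C\eta$ for every $H$. On $\mathcal{E}$, (L1) and (L2) show that $F=\eta\,\Gamma_1\Gamma_2^\dagger$ with $k$-localized factors. With Lemma \ref{flat}, this gives
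\begin{equation}\label{Fbounds}
\|F\|_1\le C\eta k,\qquad\|F\|_2^2\le C\eta^2k,\qquad|\Tr QF|\le C\eps\eta k\qquad\text{on }\mathcal{E}.
\end{equation}

Consider the map $H\mapsto H+\sigma\Pi F$, and write its differential as $1+\Lambda$. By \eqref{dF}, $\|\Lambda\|\le C\sigma\le1/2$ everywhere, provided $\ell_0$ is large. The map is therefore a diffeomorphism of $\HH$, and the weight
\[
w=e^{\mathcal{U}(H)-\mathcal{U}(H+\sigma\Pi F)}\det(1+\Lambda)
\]
has mean $1$. The power series of the logarithm gives $\log\det(1+\Lambda)\ge\Tr\Lambda-\|\Lambda\|_2^2$. On $\mathcal{E}$,
\[
\|\Lambda\|_2^2\le\sigma^2\left(\|\GG_\eta\|_2+\|\GG_{2\eta}\|_2\right)^2\|F\|_2^2\le C\sigma^2M\eta k .
\]
The second order Taylor remainder of $\mathcal{U}$ is at most $CM\sigma^2\|F\|_2^2\le C\sigma^2M\eta k$. Hence
\[
\log w\ge\sigma D(\Pi F)-C\sigma^2M\eta k\qquad\text{on }\mathcal{E}.
\]
By Markov's inequality, $D(\Pi F)\le C\sigma M\eta k$ on $\mathcal{E}$, except for an event of probability at most $e^{-\sigma^2M\eta k}$.

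Insert \eqref{div} and \eqref{Fbounds}. The last term of \eqref{div} is $O(k)$, and $\sigma M\eta=\sigma\ell n\ge1$. We conclude that
\begin{equation}\label{onesided}
-\re(\lambda\Tr F)\le C(\sigma+\eps)\eta k .
\end{equation}
The exceptional probability is $\exp(-n^2\ell^{1/4})$ in case (a) and $\exp(-n^2\ell^{1/2})$ in case (b).

In case (b), the four values of $\zeta$ give the first bound in \eqref{increments}. In case (a), let $B$ run through a $\frac12$-net of the unit ball of complex $n\times n$ matrices in the operator norm. Such a net exists with at most $5^{2n^2}$ points. Every matrix $Y$ satisfies $\|Y\|_1\le2\max_B\re\Tr BY$, the maximum being over the net. So \eqref{onesided} gives the second bound. A union bound finishes the proof, again for $\ell_0$ large.
\end{proof}

\subsection{Final results at complex energy}

\begin{proposition}\label{local}
There is a constant $\ell_1$ such that, for every power $\ell$ of $2$ with $\ell_1\le\ell\le\eps^{-1/2}$, there is an event $\Omega_\ell\subset\Omega$ with $\PP(\Omega_\ell^c)\le\exp(-\frac14n^2\ell^{1/4})$ on which
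\begin{equation}\label{locallaw}
|m_\eta-m_0|\le C\ell^{-3/4},\qquad\|S_\eta\|_1\le Cn\,\ell^{-3/8},\qquad\eta=\ell\theta .
\end{equation}
\end{proposition}

\begin{proof}
Start from \eqref{top} and apply Lemma \ref{step} repeatedly. There are at most $C\log(1/\theta)$ steps. When the scale $\ell\theta$ is reached, the sum of the increments gives
\[
|m_\eta-m_0|\le C\left(\ell^{-3/4}+\eps\log\tfrac1\theta\right),\qquad
\|S_\eta\|_1\le Cn\left(\ell^{-3/8}+\eps\log\tfrac1\theta\right).
\]
The first bound stays below $\nu/2$ if $\ell_1$ is large and $\theta$ is small, so the induction continues. For $\ell\le\eps^{-1/2}$, the terms containing $\eps$ can be absorbed. The total exceptional probability is at most
\[
Ce^{-cn^2\theta^{-1/2}}+\sum_{j\ge0}\exp\left(-\tfrac12n^2(2^j\ell)^{1/4}\right)\le\exp\left(-\tfrac14n^2\ell^{1/4}\right).\qedhere
\]
\end{proof}

\section{Large deviations of the scattering matrix}\label{sec:ld}

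From now on, $\ell$ is the largest power of $2$ not exceeding $\eps^{-1/2}=\theta^{-1/200}$, and $\eta=\ell\theta$.

\subsection{A flow that rotates $S$}

Let $X$ be a Hermitian $n\times n$ matrix. To an $M\times n$ matrix $\psi=\psi(H)$ we associate the vector field
\begin{equation}
V[\psi]=-\frac1{\beta\nu}\,\Pi\left(\psi X\psi^\dagger\right)
\end{equation}
and the pair of $n\times n$ matrices
\begin{equation}
[\psi]=\left(W^\dagger\GG(E)\psi,\ \psi^\dagger\GG(E)W\right).
\end{equation}
Recall that $\partial_YS=-2i\nu\,W^\dagger\GG(E)Y\GG(E)W$. If $[\psi]=(Y_1,Y_2)$, it follows that
\begin{equation}\label{motion}
\partial_{V[\psi]}S=\begin{cases}iY_1XY_2&\beta=2,\\ iY_1XY_2+(iY_1XY_2)^T&\beta=1.\end{cases}
\end{equation}
In particular, a field with $[\psi]=(S,1)$ generates exactly the rotation $S\mapsto S\cdot e^{itX}$.

We shall use
\begin{equation}
\psi_\eta=2\nu\eta\,\GG_\eta W,\qquad\tilde\psi_\eta=2\nu\eta\,\GG_\eta^\dagger W .
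\end{equation}
Both are smooth in $H$ and have norm at most $\sqrt\eta$. The identities \eqref{I1}--\eqref{I3} give
\begin{equation}\label{pairs}
[\psi_\eta]=\left(S-S_\eta,\ 1-S_\eta^\dagger S\right),\qquad
[\tilde\psi_\eta]=\left(1-SS_\eta^\dagger,\ S-S_\eta\right).
\end{equation}
Since $S_\eta$ is small, $V[\psi_\eta]$ generates the rotation approximately. More precisely, along its flow,
\begin{equation}\label{approx}
\left\|\frac{d}{dt}\left(S(H_t)\cdot e^{-itX}\right)\right\|_1\le6\,\|X\|\,\|S_\eta(H_t)\|_1 .
\end{equation}

We must check that $S(H_t)$ remains defined. The inverse $\GG(E)$ fails to exist exactly when $Hv=Ev$ and $W^\dagger v=0$ for some $v\ne0$, which may be taken real if $\beta=1$. Such $H$ form a closed null set $\mathcal{Z}$. Every $\psi$ used in this paper then satisfies $\psi^\dagger v=0$. Thus our vector fields are tangent to the affine spaces $\{H:Hv=Ev\}$ that make up $\mathcal{Z}$. A trajectory that starts outside $\mathcal{Z}$ never meets it.

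\subsection{The cost of the rotation}

A general field of the size of $V[\psi_\eta]$ has a divergence of order $M\eta n=\ell n^2$, which would be too large. The central fact is that, for traceless $X$, the leading term in \eqref{div} is a product of two small factors.

\begin{lemma}\label{cost}
If $\Tr X=0$ and $\|X\|\le2\pi$, then $|D(V[\psi_\eta])|\le Cn^2\ell^{-1/8}$ on $\Omega_\ell$.
\end{lemma}

\begin{proof}
Apply \eqref{div} to $F=\psi_\eta X\psi_\eta^\dagger$, with $R_1=\GG_\eta$ and $R_2=\GG_\eta^\dagger$. The coefficient of $\Tr F$ is
\[
m_\eta+\bar m_\eta+E=2\,\re(m_\eta-m_0).
\]
Identity \eqref{I2} and its derivative in $w$, both taken at $w=z=E+i\eta$, give
\[
\psi_\eta^\dagger\psi_\eta=\nu\eta\left(1-S_\eta^\dagger S_\eta\right),\qquad
\psi_\eta^\dagger\GG_\eta\psi_\eta=\frac{i\nu}2\left(1-S_\eta^\dagger S_\eta\right)-\nu\eta\,S_\eta^\dagger\,\partial_zS(z).
\]
Here $\|\partial_zS(z)\|=2\nu\|W^\dagger\GG_\eta^2W\|\le1/(2\eta)$, by \eqref{apriori}. Multiply by $X$ and take the trace. The multiples of the identity drop out, and so
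\[
|\Tr F|\le C\eta\|S_\eta\|_1,\qquad|\Tr(\GG_\eta+\GG_\eta^\dagger)F|\le C\|S_\eta\|_1 .
\]
By (L1) and Lemma \ref{flat}, $|\Tr QF|\le C\eps\eta n$. Using $M\eta=\ell n$ and \eqref{locallaw}, we obtain
\[
|D(V[\psi_\eta])|\le C\left(\ell n\cdot\ell^{-3/4}\cdot n\ell^{-3/8}+\eps\ell n^2+n\ell^{-3/8}\right).
\]
Since $\eps\le\ell^{-2}$, the right hand side is at most $Cn^2\ell^{-1/8}$.
\end{proof}

\subsection{Final results for the large deviations}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $u\in SU(n)$. Its eigenphases, chosen in $[0,2\pi)$, sum to $2\pi j$ with $0\le j<n$. Subtracting $2\pi$ from $j$ of them, we write $u=e^{iX}$ with $\Tr X=0$ and $\|X\|\le2\pi$.

Apply Lemma \ref{flow} to $V[\psi_\eta]$, with $\Omega'=\Omega_\ell$ and $\kappa=Cn^2\ell^{-1/8}$. Recall that $\ell\ge\frac12\theta^{-1/200}$ and $M=n/\theta$. For small $\theta$ we therefore have
\[
2\kappa\le n^2\theta^\gamma,\qquad
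\PP(\mathcal{A}^c)\le M^Ce^{3\kappa}\exp\left(-\tfrac18n^2\ell^{1/4}\right)\le e^{-n^2\theta^{-\gamma}}.
\]
On $\mathcal{A}$, integrate \eqref{approx} over $[0,1]$. Use \eqref{locallaw} when $H_t\in\Omega_\ell$, and $\|S_\eta\|_1\le n$ at the other times. This gives
\[
d\left(S(H_1),\,S(H)\cdot u\right)\le C\ell^{-3/8}+CM^{-3}\le\theta^\gamma .
\]
By part (iii) of Lemma \ref{flow},
\begin{equation}\label{quasi}
\PP(S\cdot u\in B)\le e^{n^2\theta^\gamma}\,\PP(S\in B^\delta)+e^{-n^2\theta^{-\gamma}}
\end{equation}
holds with $\delta=\theta^\gamma$, for every Borel set $B$.

An arbitrary $u\in U(n)$ equals $e^{i\omega}u_0$, with $u_0\in SU(n)$ and $|\omega|\le\pi/n$. The matrices $S\cdot u$ and $S\cdot u_0$ differ by a phase, and their distance is at most $2\pi/n$. Hence \eqref{quasi} holds for all $u\in U(n)$, with the values of $\delta$ stated in the theorem.

Averaging \eqref{quasi} over Haar distributed $u$ gives \eqref{th1b}. Replacing $B$ by $B\cdot u$ before averaging gives \eqref{th1a}, since $(B\cdot u)^\delta=B^\delta\cdot u$.
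\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Under \eqref{jacobi}, $\varrho_N$ satisfies the large deviation principle with speed $\beta N^2/2$ and rate function \eqref{rate}. This is the theorem of Ben Arous and Guionnet for a log-gas on a compact interval \cite{LDP}. The fixed weight $T^{\beta/2-1}$ is integrable and bounded below, and plays no role at this speed.

The Wasserstein distance $\mathcal{W}_1$ metrizes weak convergence on $[0,1]$. By Lidskii's inequality,
\[
\mathcal{W}_1\left(\varrho_N(S),\varrho_N(S')\right)\le\frac2N\|S-S'\|_1=4\,d(S,S').
\]
In the regime of the corollary, $\theta\to0$ and $\delta\to0$. For a closed set $\mathcal{F}$ of measures and any fixed $b>0$, \eqref{th1a} thus gives
\[
\limsup\frac{2}{\beta N^2}\log\PP(\varrho_N\in\mathcal{F})\le-\inf\{\mathcal{I}[\varrho]:\mathcal{W}_1(\varrho,\mathcal{F})\le b\}.
\]
By compactness and lower semicontinuity, the right hand side tends to $-\inf_{\mathcal{F}}\mathcal{I}$ as $b\to0$. The lower bound for an open set follows by applying \eqref{th1b} to a small ball around any of its points. The statement on $A/N$ is the contraction principle.
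\end{proof}

\subsection{Comparison with other theories}

The theory of \cite{EKN} allows more general entries than (A), and determines the typical density of the $T_i$ at fixed $N/M$. That density depends on $N/M$, which indicates why our results require $\theta\to0$. In our model some restriction on $\theta$ is clearly needed. For $n=M$, $W=1$ and $E=0$, one has $S=(H+i)(H-i)^{-1}$, whose spectrum typically avoids an arc of the unit circle.

Theorem \ref{th1} also applies to leads with tunnel barriers. A deterministic barrier with scattering blocks $r_b,t_b,r_b',t_b'$ replaces $S$ by $r_b+t_b'S(1-r_b'S)^{-1}t_b$. This map sends $\PC$ to the Poisson kernel \cite{Brouwer,Beenakker}. It is Lipschitz for $d$, uniformly in $n$, as long as $\|r_b'\|$ stays bounded away from $1$. Under that condition, \eqref{th1a} and \eqref{th1b} hold with the Poisson kernel in place of $\PC$ and with $\delta$ multiplied by the Lipschitz constant.

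\section{Full distribution of the scattering matrix}\label{sec:sharp}

In this section $n\le M^\gamma$ and $M$ is large. Then $\ell\ge\frac12M^{(1-\gamma)/200}$, so that
\begin{equation}\label{sizes}
n\le M^\gamma\le\ell^{1/32}M^{-\gamma/2}.
\end{equation}
We write $\langle g\rangle=\int g\,d\PC$.

\subsection{An exact rotation}

We cancel the error in \eqref{approx} with a second field that acts on a narrower window of levels. Let $\ell'$ be the largest power of $2$ not exceeding $\ell^{1/8}$. Put $\eta'=\ell'\theta$ and $\Sigma=S_{\eta'}$. Where $\|\Sigma\|<1$, define
\begin{equation}
\phi=(\psi_{\eta'}+\tilde\psi_{\eta'}\Sigma)(1-\Sigma^\dagger\Sigma)^{-1},\qquad
\tilde\phi=(\tilde\psi_{\eta'}+\psi_{\eta'}\Sigma^\dagger)(1-\Sigma\Sigma^\dagger)^{-1}.
\end{equation}
Formula \eqref{pairs} at the scale $\eta'$ gives $[\phi]=(S,1)$ and $[\tilde\phi]=(1,S)$. Consequently
\[
[\phi-\tilde\phi S_\eta]=(S-S_\eta,\ 1-S_\eta^\dagger S)=[\psi_\eta].
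\]
Fix a smooth function $\chi$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Set
\begin{equation}
V=V[\psi_\eta]+V',\qquad V'=\chi\left(\|\Sigma\|_2^2\right)\left(V[\phi]-V[\phi-\tilde\phi S_\eta]\right).
\end{equation}
This field is smooth and bounded. By \eqref{motion}, it generates exactly $S\mapsto S\cdot e^{itX}$ as long as $\|\Sigma\|_2\le\frac12$.

\begin{lemma}\label{additive}
For every bounded, measurable, phase invariant $g\ge0$,
\begin{equation}
\left|\EE g(S)-\langle g\rangle\right|\le CM^{-2\gamma}\langle g\rangle+e^{-n^2M^\gamma}\sup g .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Tr X=0$ and $\|X\|\le2\pi$, and put $\Omega'=\Omega_\ell\cap\Omega_{\ell'}$. We first bound $D(V')$.

Expanding in columns, write $V'=\sum_jf_j\,\Pi F_j$, a sum of $8n^2$ terms. Each $F_j$ has the form $\zeta\,vw^\dagger$, where $\zeta\in\{1,i\}$ and $v,w$ are columns of $\psi_{\eta'}$ or $\tilde\psi_{\eta'}$. Thus $\|F_j\|_1\le\eta'$. The coefficients $f_j$ are smooth real functions of $(S_\eta,\Sigma)$.

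In the difference that defines $V'$, every surviving term contains a factor $S_\eta$ or $S_\eta^\dagger$. On the support of the cutoff, the inverses in $\phi$ and $\tilde\phi$ have norm at most $2$. Hence
\[
|f_j|\le C\|S_\eta\|,\qquad|df_j|\le C\|S_\eta\|\,\|d\Sigma\|_2+C\|dS_\eta\|_2 .
\]
By \eqref{apriori}, for every $Y\in\HH$,
\begin{equation}\label{speed}
\|\partial_Y\Sigma\|_2\le\|Y\|_2/\eta',\qquad\|\partial_YS_\eta\|_2\le\|Y\|_2/\eta .
\end{equation}
Therefore $|\partial_{\Pi F_j}f_j|\le C(\|S_\eta\|+\eta'/\eta)$. On $\Omega'$, formula \eqref{div}, (L1) and Lemma \ref{flat} give
\[
|D(\Pi F_j)|\le C(M\eta'+\eps nM\eta'+1)\le C\ell'n,
\]
where we used $\eps n\le1$. Summing over $j$ and using $\|S_\eta\|\le Cn\ell^{-3/8}$, we get
\[
|D(V')|\le Cn^2\left(\ell'n\,\|S_\eta\|+\ell'/\ell\right)\le Cn^4\ell^{-1/4}\qquad\text{on }\Omega'.
\]
With Lemma \ref{cost} and \eqref{sizes}, this shows that $|D(V)|\le C\ell^{-1/16}\le M^{-2\gamma}$ on $\Omega'$.

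Apply Lemma \ref{flow} with $\kappa=M^{-2\gamma}$. Since $(\ell')^{1/4}\ge cM^{3\gamma/2}$, we have $\PP(\mathcal{A}^c)\le e^{-n^2M^\gamma}$. On $\Omega'$,
\[
\|\Sigma\|_2\le Cn(\ell')^{-3/8}\le C\ell^{-1/64}\le\tfrac14 .
\]
By \eqref{speed}, $\|\Sigma(H_t)\|_2$ changes at a speed of at most $C\sqrt n\,\eta/\eta'\le M$. Part (ii) of Lemma \ref{flow} then shows that, on $\mathcal{A}$, $\|\Sigma(H_t)\|_2\le\frac12$ for all $t\in[0,1]$. So $S(H_1)=S(H)\cdot e^{iX}$ on $\mathcal{A}$.

By part (iii), for every $u\in SU(n)$ and every bounded $g\ge0$,
\[
\EE g(S\cdot u)\le e^{2\kappa}\,\EE g(S)+e^{-n^2M^\gamma}\sup g .
\]
Applying this to $u^{-1}$ and to the function $S\mapsto g(S\cdot u)$ gives the same inequality with the two expectations interchanged. If $g$ is phase invariant, both inequalities hold for all $u\in U(n)$. Averaging over $u$ completes the proof.
\end{proof}

\subsection{Removing the additive error}

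Lemma \ref{additive} controls the law of $S$ on balls of radius $M^{-C}$, whose volume is at least $M^{-C'n^2}$. To go below this scale, a crude regularity estimate is enough. We use the argument of Malliavin calculus that bounds a density by the $L^q$ norm of its logarithmic derivative, for $q$ larger than the dimension \cite{Shigekawa}. We include the details because the dimension grows with $M$.

Let $g>0$ be smooth on $\mathcal{S}$, with $\langle g\rangle=1$. Define two smooth functions on $U(n)$ by
\begin{equation}
\varphi(u)=\EE g(S\cdot u),\qquad h=\varphi^{1/q},\qquad q=4n^2 .
\end{equation}
Let $\mathcal{B}_j=\{u\in U(n):\|u-1\|\le2^{-j}\}$. The volume bound on covering numbers, in a normed space of real dimension $2n^2$, shows that its Haar probability satisfies
\begin{equation}\label{volume}
|\mathcal{B}_j|\ge(3\cdot2^j)^{-2n^2}.
\end{equation}

\begin{lemma}\label{holder}
For $j\ge0$ and $u\in\mathcal{B}_j$, we have $|h(u)-h(1)|\le M^C2^{-j/2}$, with $C$ independent of $g$.
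\end{lemma}

\begin{proof}
Take $\psi_\infty=(H-E-\bar m_0)W$. Then
\[
\psi_\infty=\GG(E)^{-1}W+2i\nu W,\qquad\psi_\infty^\dagger=W^\dagger\GG(E)^{-1},
\]
so $[\psi_\infty]=(S,1)$. Hence, for any Hermitian $X$, the local flow of $V[\psi_\infty]$ rotates $S$ exactly, outside the invariant null set $\mathcal{Z}$.

This field is a quadratic polynomial in $H$. For $\|X\|\le1$, its divergence $D_\infty=D(V[\psi_\infty])$ satisfies $|D_\infty|\le M^C(1+\|H\|_2)^3$. By \eqref{conc} and $q\le M$, we get $(\EE|D_\infty|^q)^{1/q}\le M^C$.

Insert a compactly supported cutoff in $H$, change variables by the local flow, and differentiate at $t=0$. The Gaussian tails of $\|H\|_2$ allow us to remove the cutoff, and we obtain
\[
\frac d{dt}\Big|_{t=0}\varphi(e^{itX}u)=-\EE\left[g(S\cdot u)D_\infty\right].
\]
H\"older's inequality, with the weight $g(S\cdot u)$, then gives
\[
\Big|\frac d{dt}\Big|_{t=0}h(e^{itX}u)\Big|^q\le\EE\left[g(S\cdot u)|D_\infty|^q\right].
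\]
The integral of the right hand side over $u$ equals $\EE|D_\infty|^q$, because $\langle g\rangle=1$. Every $v\in U(n)$ is $e^{iX}$ for some $X$ with $\|X\|\le\frac\pi2\|v-1\|$. Integrating along this one-parameter group, we find
\begin{equation}\label{Lq}
\|h(v\,\cdot)-h\|_{L^q}\le M^C\|v-1\| .
\end{equation}

Let $\mathcal{M}_j$ be the operator that averages left translations over $\mathcal{B}_j$. The balls are invariant under conjugation, so these operators commute with each other and with left translations. By \eqref{volume} and \eqref{Lq},
\[
\|\mathcal{M}_j\|_{L^q\to L^\infty}\le|\mathcal{B}_j|^{-1/q}\le C2^{j/2},\qquad
\|h-\mathcal{M}_jh\|_{L^q}\le M^C2^{-j}.
\]
Now write
\[
\mathcal{M}_j-\mathcal{M}_{j+1}=\mathcal{M}_j(1-\mathcal{M}_{j+1})-\mathcal{M}_{j+1}(1-\mathcal{M}_j).
\]
It follows that $\sup|\mathcal{M}_jh-\mathcal{M}_{j+1}h|\le M^C2^{-j/2}$. Summing over the scales gives $\sup|h-\mathcal{M}_jh|\le M^C2^{-j/2}$. Finally, for $u\in\mathcal{B}_j$, \eqref{Lq} gives
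\[
|\mathcal{M}_jh(u)-\mathcal{M}_jh(1)|\le C2^{j/2}M^C2^{-j}.
\]
The last two bounds prove the lemma.
\end{proof}

\subsection{Final results for the full distribution}

\begin{proof}[Proof of Theorem \ref{th2} and Corollary \ref{cor2}]
Let $g$ be as above, and phase invariant. By Lemma \ref{holder}, we can choose $j\le C\log M$ such that $|h-h(1)|\le M^{-2}$ on $\mathcal{B}_j$. The mean of $\varphi$ over $\mathcal{B}_j$ is $\EE\bar g(S)$, where
\[
\bar g(S)=\frac1{|\mathcal{B}_j|}\int_{\mathcal{B}_j}g(S\cdot u)\,du .
\]
The function $\bar g$ is phase invariant, with $\langle\bar g\rangle=1$ and $\sup\bar g\le|\mathcal{B}_j|^{-1}\le M^{Cn^2}$. By Lemma \ref{additive}, this mean is $1+O(M^{-2\gamma})$. It lies between the minimum and the maximum of $h^q$ on $\mathcal{B}_j$. Therefore
\[
\EE g(S)=h(1)^q=\left[\left(1+O(M^{-2\gamma})\right)^{1/q}+O(M^{-2})\right]^q=1+O(M^{-2\gamma}),
\]
uniformly in $g$.

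Let $\mu$ be the law of $e^{i\omega}S$, where $\omega$ is an independent uniform phase. Apply the last estimate to the normalized phase average of an arbitrary smooth positive function. This gives
\[
(1-M^{-\gamma})\,\PC\le\mu\le(1+M^{-\gamma})\,\PC
\]
as measures, for large $M$. On phase invariant sets, $\mu$ coincides with the law of $S$, which proves the theorem.

The inequality between measures is preserved by any measurable map. Applying it to $S\mapsto(T_1,\dots,T_N)$, or to a function of the $T_i$, proves the corollary.
\end{proof}

\section{Conclusions}\label{sec:concl}

For Wigner Hamiltonians that satisfy (A), the circular ensemble describes rare transport fluctuations as well as typical ones. The Coulomb gas rate functions of \cite{VMB} hold for all $1\ll N\ll M$. For $2N\le M^\gamma$, the joint density of the transmission eigenvalues holds with a uniform relative error. Both facts come from an approximate $SU(n)$ symmetry of the open cavity, and the proofs require no information on individual levels near the Fermi energy.

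Several questions remain open. Theorem \ref{th2} cannot hold for discrete entries, since the law of $S$ is then atomic. We expect Theorem \ref{th1} to survive, but our flow needs a density. The exponent $\gamma$ is far from optimal, and we do not know the largest $n$ for which the ratio of the densities tends to $1$. Theorem \ref{th2} also says nothing about the global phase of $S$, because Lemma \ref{cost} requires $\Tr X=0$. Finally, we have not treated the symplectic class or the edges of the spectrum.

\appendix

\section{Proof of Lemma \ref{flat}}

Put $Y=H-E$ and $\tau=\eps^5$. The main step is to show that, with probability tending to $1$ as $\theta\to0$,
\begin{equation}\label{form}
\pm\Xi\le C_1\eps+Y^2/\tau .
\end{equation}
Let $\zeta_\alpha=U'(\xi_\alpha)-\xi_\alpha$. This is a Lipschitz function of $\xi_\alpha$, so both variables have sub-Gaussian tails. In particular, $\|Y\|\le5$ and $\|\Xi\|<C_2$ with probability tending to $1$ \cite{AGZ}. Integration by parts gives $\EE U'(\xi)=0$ and $\EE\,\xi U'(\xi)=1$. Thus $\zeta_\alpha$ is centered and uncorrelated with $\xi_\alpha$.

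\medskip
\noindent{\bf The Gaussian model.} Replace the pairs $(\xi_\alpha,\zeta_\alpha)$ by Gaussian pairs with the same covariance. Then $H$ belongs to the Gaussian orthogonal or unitary ensemble, and $\Xi$ is a multiple of an independent copy.

Let $J$ be the spectral projection of $Y$ on $[-\eps^2,\eps^2]$. By the local semicircle law, its rank is at most $C\eps^2M$ with probability tending to $1$. Given $H$, the matrix $J\Xi J$ is an invariant Gaussian matrix of that dimension, with entries of variance $O(1/M)$. Hence $\|J\Xi J\|\le C\eps$ with probability tending to $1$.

For a unit vector $v$, put $y=\|(1-J)v\|$. Then $v^\dagger Y^2v\ge\eps^4y^2$, and
\[
|v^\dagger\Xi v|\le C\eps+Cy\le C'\eps+y^2/\eps\le C'\eps+v^\dagger Y^2v/\tau .
\]
With $C_1=C'+1$, it follows that $\lambda\mp\Xi+Y^2/\tau\ge\eps$ for all $\lambda\ge C_1\eps$.

Following the linearization idea of \cite{HT}, consider
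\begin{equation}\label{lin}
\mathcal{L}_\lambda=\begin{pmatrix}\lambda\mp\Xi&Y\\Y&-\tau\end{pmatrix}
=\begin{pmatrix}1&-Y/\tau\\0&1\end{pmatrix}
\begin{pmatrix}\lambda\mp\Xi+Y^2/\tau&0\\0&-\tau\end{pmatrix}
\begin{pmatrix}1&0\\-Y/\tau&1\end{pmatrix}.
\end{equation}
The factorization gives $\|\mathcal{L}_\lambda^{-1}\|\le C\tau^{-3}$. So, in the Gaussian model, the spectrum of $\mathcal{L}_\lambda$ stays at a distance of at least $c\eps^{15}\ge cM^{-3/20}$ from $0$, simultaneously for all $\lambda\ge C_1\eps$.

\medskip
\noindent{\bf Transfer to the Wigner model.} We use the spectrum universality theorem of Brailovskaya and van Handel \cite[Sec.~2.2.1]{BvH}. Let $\mathcal{L}=Z_0+\sum_\alpha Z_\alpha$ be a self-adjoint $p\times p$ matrix, where $Z_0$ is deterministic and the $Z_\alpha$ are independent, centered and self-adjoint, with $\|Z_\alpha\|\le\rho$. Put
\[
\sigma^2=\|\EE(\mathcal{L}-Z_0)^2\|,\qquad
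\sigma_*^2=\sup_{\|v\|=\|w\|=1}\EE|v^\dagger(\mathcal{L}-Z_0)w|^2 .
\]
Consider a Gaussian matrix with the same mean and covariance, coupled to $\mathcal{L}$ in any way. The theorem states that, for every $x\ge0$, with probability at least $1-pe^{-x}$, the Hausdorff distance between the two spectra is at most
\begin{equation}\label{bvh}
C\left(\sigma_*x^{1/2}+\rho^{1/3}\sigma^{2/3}x^{2/3}+\rho x\right),
\end{equation}
where $C$ is universal.

To apply it, multiply each pair $(\xi_\alpha,\zeta_\alpha)$ by the indicator of $|\xi_\alpha|\le\log M$ and recenter it. The means and covariances change by less than any power of $1/M$. With probability tending to $1$, this changes $\mathcal{L}_\lambda$ by $O(1/M)$ in norm. The same is true of its Gaussian model, under a suitable coupling.

After truncation,
\[
p=2M,\qquad\rho\le CM^{-1/2}\log M,\qquad\sigma\le C,\qquad\sigma_*\le CM^{-1/2}.
\]
For $x=5\log M$, the bound \eqref{bvh} is $O(M^{-1/6}\log M)$, which is $o(M^{-3/20})$. Take a union bound over a grid of mesh $1/M$ in $[C_1\eps,C_2]$, and note that $\mathcal{L}_\lambda$ is $1$-Lipschitz in $\lambda$. With probability tending to $1$, the matrix $\mathcal{L}_\lambda$ of the Wigner model is then invertible for every $\lambda$ in this interval.

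By \eqref{lin}, the matrix $\pm\Xi-Y^2/\tau$ has no eigenvalue in $[C_1\eps,C_2]$. It has none above $C_2$ either, since $\|\Xi\|<C_2$. This proves \eqref{form}.

\medskip
\noindent{\bf Exponential probability.} When $\|Y\|\le5$ we have $Y^2\le5|Y|$. Since $Q=Y+\Xi$, \eqref{form} implies that the positive parts
\[
Z_\pm=\left(\pm Q-C_1\eps-6\eps^{-5}|Y|\right)_+
\]
vanish with probability greater than $\frac12$.

A Lipschitz function on $\mathbb{R}$ acts on self-adjoint matrices with the same Lipschitz constant for $\|\cdot\|_2$. Also, $H\mapsto Q$ is Lipschitz because $U''$ is bounded. Hence $\|Z_\pm\|_2$ is a $C\eps^{-5}$-Lipschitz function of $H$ with median $0$. By \eqref{conc}, the event
\[
\Omega=\left\{\|Z_+\|_2\le\eps\sqrt n,\ \|Z_-\|_2\le\eps\sqrt n\right\}
\]
satisfies $\PP(\Omega^c)\le Ce^{-cMn\eps^{12}}\le Ce^{-cn^2\theta^{-1/2}}$.

We always have $\pm Q\le C_1\eps+6\eps^{-5}|Y|+Z_\pm$. On $\Omega$, a $k$-localized matrix $\Gamma$ therefore obeys
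\[
|\Tr\Gamma^\dagger Q\Gamma|\le C_1\eps\|\Gamma\|_2^2+6\eps^{-5}\|\Gamma\|_2\|Y\Gamma\|_2+\eps\sqrt n\,\|\Gamma\|\,\|\Gamma\|_2\le C\eps k .
\]
The matrices $\Gamma_1\pm\Gamma_2$ and $\Gamma_1\pm i\Gamma_2$ are again $k$-localized, so polarization completes the proof. \qed

\end{document}
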